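\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathfrak{G}}

\begin{document}
\title{Coding With Exact and Approximate Reconstruction Requirements: Strong Converse Exponents and Their Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Source and channel coding with side information and additional reconstruction requirements are studied at rates where reliable operation is impossible. All systems are memoryless with finite alphabets, and the quantity of interest is the best exponent of the probability of success. For exact requirements we give single-letter expressions. They cover source coding with action-dependent side information and common reconstruction, and channel coding with action-dependent state and reversible input.

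The answer changes completely if the encoder only has to estimate the decoder's reconstruction within a distortion. The rate-distortion function of that problem is known to be single-letter. We show that no algorithm, given the source and the distortion measures, can approximate its exponent within a constant factor, even if an additive constant is also allowed. The proof rests on a result about classical two-prover games: for every $\delta\in(0,1/2)$ it is undecidable whether the amortized value under parallel repetition is at least $1-\delta$ or at most $\delta$, even for independent uniform questions. In both undecidability results the alphabets are part of the input, and the proofs use the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests.
\end{abstract}

\section{Introduction}

In Wyner--Ziv coding \cite{WZ} the encoder does not know what the decoder will output, and in Gel'fand--Pinsker coding \cite{GP} the decoder does not know what the encoder has sent. Steinberg \cite{St} removed the first uncertainty by a \emph{common reconstruction} (CR) constraint. Sumszyk and Steinberg \cite{SS} removed the second by what is now called a \emph{reversible input} (RI) constraint. Kittichokechai, Oechtering and Skoglund \cite{KOS} combined these constraints with action-dependent side information \cite{We,PW} and found the rate-distortion-cost function and the capacity. Their capacity formula contains a \emph{two-stage coding condition} with no visible counterpart in source coding. They also suggested that reconstruction requirements may lead to closed-form solutions more generally. The work of Lapidoth, Mal\"ar and Wigger \cite{LMW} supports this view. There the encoder needs only an \emph{approximate reconstruction} (AR) of the decoder's output, and the rate-distortion function is again single-letter.

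In this work we test that suggestion on the strong converse exponent, which measures how fast the probability of success decays beyond the fundamental limit. This exponent is known for ordinary channels \cite{DK}. For Wyner--Ziv coding it was bounded by Oohama \cite{Oo} and determined by Watanabe \cite{Wa}. We show that it is single-letter in both models of \cite{KOS}. In the model of \cite{LMW}, by contrast, it cannot be approximated within any constant factor. Thus a problem can have a single-letter rate-distortion function while no algorithm can tell a very small exponent from a very large one.

The reason is that an encoder and a decoder who both produce outputs are playing a two-prover game, repeated $n$ times in parallel. If $\omega(\G^n)$ is the best probability of winning all $n$ rounds of a game $\G$, then $\lim_n\omega(\G^n)^{1/n}$ is its \emph{amortized value} \cite{FL}. It is less than one whenever $\omega(\G)<1$, by Raz's theorem \cite{Raz}, but it can be much larger than $\omega(\G)$ \cite{Fe,FV}. For projection games it is controlled by the relaxation of Dinur and Steurer \cite{DS}, and Ambainis \cite{Am} recently determined it for the CHSH game. We prove that in general it is undecidable whether the amortized value is close to one or close to zero. This is a classical counterpart of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}, with repetition in place of entanglement. Uncomputability has recently been reported for several capacities, e.g., in \cite{Uq,Ug}. We know of no published result that excludes constant-factor approximation of the exponents considered here.

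Our source of undecidability is \cite{AL1,AL2}. That theorem has a gap which depends on the instance and can be extremely small. Our main task is to turn it into an arbitrarily large ratio. This requires a description of all strategies within a large factor of the optimum, and not only of the nearly optimal ones (Proposition~\ref{prop:main}).

Several tools come from earlier work. The single-letter converses use a change of measure as in \cite{TW,Wa}; exponents for agreeing on a common string were studied in \cite{GR}. Merging the checks of different rounds is the mechanism behind \cite{Fe,FV}, and revealing one prover's data round by round is as in \cite{Raz}. We also use random two-source extractors \cite{CG}, the restoration of blockwise density \cite{GLMWZ}, and the minimum-fragment argument of Park and Pham \cite{PP}, which builds on \cite{ALWZ}. Such arguments were applied to table look-ups in \cite{LMMPZ}.

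Section~\ref{sec:source} treats source coding and states the results on games. Section~\ref{sec:channel} treats channel coding. The two-stage coding condition and duality are discussed in Section~\ref{sec:disc}, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\textit{Notation}: Logarithms are to base 2 unless a base is shown. We write $[a]^+=\max\{a,0\}$ for real $a$, $[n]=\{1,\dots,n\}$, and $h_2$ for the binary entropy function. A $p$-random subset contains each element independently with probability $p$. Symbols introduced in an appendix are local to it, except that Appendix~\ref{app:main} continues Appendix~\ref{app:game}.

\section{Source Coding With Exact and Approximate Reconstruction}\label{sec:source}

\subsection{Problem Formulation and Main Results}

The source $X^n$ is i.i.d.\ according to $P_X$. The encoder first sends $W_1=f_1(X^n)$, which selects the actions $A^n=g_a(W_1)$. The memoryless channel $P_{S_e,S_d|X,A}$ then produces $S_e^n$ at the encoder and $S_d^n$ at the decoder. The encoder sends $W_2=f_2(X^n,S_e^n)$. The decoder outputs $\tilde X^n=g(W_1,W_2,S_d^n)$, and the encoder outputs $\hat X^n=\psi(X^n,S_e^n)$. All alphabets are finite. Let $d$ be a distortion measure and $\Lambda$ a cost function, both finite and nonnegative.

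\begin{definition}
For $\zeta>0$, let $P_c(n,\zeta)$ be the largest probability, over codes with $|\mathcal W_1||\mathcal W_2|\le 2^{n(R+\zeta)}$, of the event
\[
\hat X^n=\tilde X^n,\qquad \frac1n\sum_i d(X_i,\tilde X_i)\le D+\zeta,\qquad \frac1n\sum_i\Lambda(A_i)\le C+\zeta .
\]
The \emph{strong converse exponent with CR} is
\begin{equation}\label{eq:def}
E_{\rm cr}(R,D,C)=\lim_{\zeta\downarrow0}\liminf_{n\to\infty}-\frac1n\log P_c(n,\zeta).
\end{equation}
\end{definition}

\begin{theorem}\label{th:cr}
For $R\ge0$,
\begin{equation}\label{eq:cr}
E_{\rm cr}(R,D,C)=\min_Q\Big\{D(Q\|\bar Q)+\Big[I(X;A)-R+\big[I(U;X,S_e|A)-I(U;S_d|A)\big]^+\Big]^+\Big\}.
\end{equation}
Here $U=(A,\hat X,U_0)$ with $|\mathcal U_0|\le|\mathcal X||\mathcal S_e||\mathcal S_d|+3$. The minimum is over all laws $Q$ of $(X,S_e,S_d,U)$ with $\E d(X,\hat X)\le D$ and $\E\Lambda(A)\le C$, and is $\infty$ if there is none. Informations are computed under $Q$, and
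\[
\bar Q=P_X\,Q_{A|X}\,P_{S_e|X,A}\,Q_{U|X,S_e,A}\,P_{S_d|X,S_e,A}.
\]
\end{theorem}

\begin{IEEEproof}
On the event of success both terminals know the messages and the reconstruction. The converse bounds the entropy of this common variable in three ways, and a two-layer random code meets the smallest bound. See Appendix~\ref{app:exact}.
\end{IEEEproof}

We now relax the requirement as in \cite{LMW}.

\begin{definition}
Let $A$ and $S_e$ be constant, so that $(X^n,S_d^n)$ is i.i.d.\ according to $P_{X,S_d}$. Let $d_e$ be a second distortion measure. The \emph{strong converse exponent with AR}, $E_{\rm ar}(R,D,D_e)$, is given by \eqref{eq:def} for the event
\[
\frac1n\sum_i d(X_i,\tilde X_i)\le D+\zeta,\qquad \frac1n\sum_i d_e(\tilde X_i,\hat X_i)\le D_e+\zeta .
\]
\end{definition}

\begin{theorem}\label{th:ar}
There is an algorithm that takes a Turing machine and an integer $\Gamma\ge2$, and outputs finite alphabets, a rational law $P_{X,S_d}$, and $\{0,1\}$-valued measures $d,d_e$ such that, for every $R\ge0$,
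\begin{align*}
E_{\rm ar}(R,0,0)&\le 1/\Gamma&&\text{if the machine halts},\\
E_{\rm ar}(R,0,0)&\ge \Gamma-R&&\text{otherwise}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
The encoder and the decoder simulate the provers of Theorem~\ref{th:game} below. Random fingerprints bind each of them to its own question. See Appendix~\ref{app:ar}.
\end{IEEEproof}

\begin{definition}
In a \emph{free game} $\G$, Alice and Bob receive independent questions, each uniform on a finite set. They answer from finite sets without communicating, and a predicate of the questions and answers decides whether they win. In $\G^n$ they receive the questions of $n$ independent rounds at once and must win every round. Let $\omega(\G^n)$ be the largest winning probability of deterministic strategies. Since it is supermultiplicative, we can define
\[
E(\G)=\lim_n-\tfrac1n\log\omega(\G^n)=\inf_n-\tfrac1n\log\omega(\G^n).
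\]
The amortized value of $\G$ is $2^{-E(\G)}$.
\end{definition}

\begin{theorem}\label{th:game}
There is an algorithm that takes a Turing machine and an integer $\Gamma\ge2$ and outputs a free game $\G$, with $E(\G)\le1/\Gamma$ if the machine halts and $E(\G)\ge\Gamma$ otherwise.
\end{theorem}

\begin{IEEEproof}
We give a sketch; the details are in Appendices~\ref{app:game} and~\ref{app:main}. A round consists of many checks, called ports, and Alice gives each port a label. Ports with equal labels can be merged, even across rounds, and then cost as much as one port. The key step shows that, up to a constant factor, nothing else helps. To every strategy that does not win too rarely we attach a bounded-degree graph on the ports, independent of Alice's questions. The exponent then pays for every port of any set in which no edge joins equal labels. Finally, the labels describe $t$ nested copies of a subgroup test. If the test cannot be passed, each copy increases the number of paid ports by a factor $1+\kappa$. The ratio $(1+\kappa)^t$ is unbounded in $t$.
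\end{IEEEproof}

\subsection{Other Results}

\begin{corollary}\label{cor:approx}
Fix $c\ge1$ and $R\ge0$. No algorithm, given $(P_{X,S_d},d,d_e)$, always returns a value between $E/c-c$ and $cE+c$, where $E=E_{\rm ar}(R,0,0)$. No algorithm approximates the amortized value of all free games within a fixed additive error smaller than $1/2$.
\end{corollary}

\begin{IEEEproof}
For large $\Gamma$, either algorithm would decide the halting problem.
\end{IEEEproof}

In particular, no expression that can be evaluated from the instance gives such an approximation. This includes expressions like \eqref{eq:cr} with any computable number of letters and any computable cardinality bounds.

\begin{corollary}
$E_{\rm cr}(R,D,C)=0$ if and only if $R$ is at least the rate-distortion-cost function of \cite{KOS}, namely $\min[I(X;A)+I(\hat X;X,S_e|A,S_d)]$. Hence an exponential strong converse holds.
\end{corollary}

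\begin{IEEEproof}
The objective in \eqref{eq:cr} vanishes only if $Q=\bar Q$. The inner difference then equals $I(U;X,S_e|A,S_d)$, which is smallest for constant $U_0$.
\end{IEEEproof}

\subsection{Example}

The following example shows how checks are merged. Fix $G\subset[S]^2\times[S]^2$ of density $\theta$. At a port of position $j\in\{1,2\}$, each prover receives a question in $[S]$ and answers a vector in $[S]^2$ whose $j$th component is that question. The two vectors must form a pair in $G$. Take one port of each position, possibly from different rounds. If each prover answers both ports with the vector of its two questions, then the two checks are identical, and both are passed with probability $\theta$. The provers only have to agree beforehand on which ports are matched. These matchings will be the permutations of a subgroup test.

\section{Channel Coding With Action-dependent State and Reversible Input}\label{sec:channel}

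\subsection{Problem Formulation and Main Results}

A uniform message $M$ selects the actions $A^n$, and the memoryless channel $P_{S_e,S_d|A}$ produces the states. The encoder sends $X^n=f(M,S_e^n)$ over the memoryless channel $P_{Y|X,S_e,S_d}$. All alphabets are finite.

\begin{definition}
The \emph{strong converse exponent with RI}, $E_{\rm ri}(R)$, is given by \eqref{eq:def}, where the maximum is over codes with at least $2^{n(R-\zeta)}$ messages and success means that $(M,X^n)$ is correctly decoded from $(Y^n,S_d^n)$.
\end{definition}

\begin{theorem}\label{th:ri}
For $R\ge0$,
\begin{equation}\label{eq:ri}
E_{\rm ri}(R)=\min_Q\Big\{D(Q\|\bar Q)+\Big[I(U;S_e|A)-I(U;Y,S_d|A)+\big[R-I(A;Y,S_d)\big]^+\Big]^+\Big\}.
\end{equation}
Here $U=(A,X,U_0)$ with $|\mathcal U_0|\le|\mathcal S_e||\mathcal S_d||\mathcal Y|+3$, the minimum is over all laws $Q$ of $(S_e,S_d,Y,U)$, and
\[
\bar Q=Q_A\,P_{S_e|A}\,Q_{U|S_e,A}\,P_{S_d|S_e,A}\,P_{Y|X,S_e,S_d}.
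\]
\end{theorem}

\begin{IEEEproof}
The common variable is now $(M,X^n)$. See Appendix~\ref{app:exact}.
\end{IEEEproof}

\subsection{Other Results}

\begin{corollary}
$E_{\rm ri}(R)=0$ if and only if $R\le\max[I(A,X;Y,S_d)-I(X;S_e|A)]$, where the maximum is over $P_A$ and $P_{X|A,S_e}$ satisfying the two-stage coding condition $I(X;S_e|A)\le I(X;Y,S_d|A)$ of \cite{KOS}.
\end{corollary}

\begin{IEEEproof}
If $Q=\bar Q$, then $I(U;Y,S_d|A,X)\le I(U;S_e|A,X)$ by data processing. So $U_0$ may be taken constant in \eqref{eq:ri}, and the bracket vanishes exactly under the two stated inequalities.
\end{IEEEproof}

\section{Discussion on the Two-stage Coding Condition and Duality}\label{sec:disc}

\subsection{Two-stage Coding Condition}

When $R\le I(A;Y,S_d)$, the bracket in \eqref{eq:ri} is the amount by which $U$ violates the two-stage coding condition. Unused rate in the first stage does not reduce it. Expression \eqref{eq:cr} has the same feature: a negative rate in the second stage does not pay for the description of the action. When $Q=\bar Q$ that rate is automatically nonnegative. This explains why no such condition is seen in the rate-distortion-cost function.

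\subsection{Duality}

Let $Z$ and $V$ be the observations of the encoder and the decoder. Thus $(Z,V)=((X,S_e),S_d)$ for the source and $(Z,V)=(S_e,(Y,S_d))$ for the channel. Put $I_Z=I(U;Z|A)$ and $I_V=I(U;V|A)$. Let $\ell$ be the expectation under $Q$ of $-\log(P_XP_{S_e,S_d|X,A})$ for the source, and of $-\log(P_{S_e,S_d|A}P_{Y|X,S_e,S_d})$ for the channel. Then $D(Q\|\bar Q)$ equals $\ell-H(Z,V|U)-I(A;X)-I_Z$ and $\ell-H(Z,V|U)-I_Z$, respectively. The two objectives become
\begin{align}
&\ell-H(Z,V|U)-\min\{R+I_Z,\ R+I_V,\ I(A;X)+I_Z\},\label{eq:alt1}\\
R+{}&\ell-H(Z,V|U)-\min\{R+I_V,\ R+I_Z,\ I(A;V)+I_V\}.\label{eq:alt2}
\end{align}
The extra $R$ is the self-information of the message. The minima are exchanged by $Z\leftrightarrow V$, in the sense of formula duality \cite{CC}. The only remaining difference, already noted in \cite{KOS}, is that the source encoder acts before it sees $S_e$. The two-stage coding condition itself does not break the symmetry.

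\section{Conclusion}\label{sec:concl}

An exact reconstruction requirement gives the two terminals a common variable, and in both models of \cite{KOS} this yields a single-letter exponent. An approximate requirement gives no such variable. It leaves the rate-distortion function single-letter but makes the exponent inapproximable. Our instances have very large alphabets that depend on the Turing machine. We do not know whether the same happens for fixed alphabets, and we have not treated approximate reconstruction of a channel input.

\appendices

\section{Proofs of Theorems \ref{th:cr} and \ref{th:ri}}\label{app:exact}

We use the notation of Section~\ref{sec:disc} and the forms \eqref{eq:alt1} and \eqref{eq:alt2}.

\subsection{Achievability}

Fix a feasible $Q$ with finite objective. By approximating it with types of no larger support, we may assume that $Q$ is an $n$-type; the constraints then hold with slack $\zeta$. Fix $\gamma>0$. Draw $M_1$ words $a^n(j)$ uniformly from the type class of $A$. For each $j$ draw $M_2$ words $u^n(j,k)$ uniformly from the conditional type class of $U$ given $a^n(j)$. Sequences \emph{match} if their joint type is the corresponding marginal of $Q$. We use the standard estimates for type classes \cite{CK}. In particular, each $u^n$ matches $2^{nH(Z,V|U)-o(n)}$ pairs $(z^n,v^n)$, and each such pair has probability $2^{-n\ell}$ when $u^n$ is used.

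\emph{Source coding.} Let $R_2=[R-I(A;X)]^+$ and
\[
M_1=\big\lceil2^{n(\min\{R,I(A;X)\}-\gamma)}\big\rceil,\qquad M_2=\big\lceil2^{n(\min\{I_Z,I_V+R_2\}-\gamma)}\big\rceil .
\]
Assign the words $u^n(j,k)$ independently and uniformly to $\lceil2^{nR_2}\rceil$ bins. The encoder sends the unique $j$ whose word matches $x^n$, and then the bin of the unique $u^n(j,k)$ that matches $z^n$. The decoder looks in this bin for the unique word with first index $j$ that matches $v^n$. Both output the $\hat X$-component of their word.

Fix $(j,k)$, its word, and a matching pair $(z^n,v^n)$. In each of the three searches the expected number of competing words is at most $2^{-n\gamma+o(n)}$. Without competitors the code succeeds, and no pair $(z^n,v^n)$ is counted twice. The expected probability of success is therefore at least $M_1M_2\,2^{n(H(Z,V|U)-\ell)-o(n)}$. Moreover, $\frac1n\log M_1M_2$ is at least the minimum in \eqref{eq:alt1} less $2\gamma$.

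\emph{Channel coding.} Let $I_*=\min\{I_Z,I_V\}$ and
\[
M_1=\big\lceil2^{n(\min\{R,\,I(U;V)-I_*\}-\gamma)}\big\rceil,\qquad M_2=\big\lceil2^{n(I_*-\gamma)}\big\rceil .
\]
Only $M_1$ of the $\lceil2^{nR}\rceil$ messages are given codewords. For message $j$ the action is $a^n(j)$, and the input is the $X$-component of the unique $u^n(j,k)$ that matches $z^n$. The decoder looks for the unique word in the whole codebook that matches $v^n$. The expected numbers of competitors are at most $(M_2-1)2^{-nI_Z+o(n)}$ at the encoder and
\[
(M_2-1)2^{-nI_V+o(n)}+(M_1-1)M_2\,2^{-nI(U;V)+o(n)}
\]
at the decoder. Both tend to zero. So the expected probability of success is at least $M_1M_2\,2^{n(H(Z,V|U)-\ell-R)-o(n)}$. Since $I(U;V)=I(A;V)+I_V$, letting $\gamma\downarrow0$ gives \eqref{eq:alt2}.

\subsection{Converse}

Fix a code with success probability $P_c>0$ and condition on success. Let $J$ be $(W_1,W_2,\hat X^n)$ for the source and $(M,X^n)$ for the channel. Let $T$ be independent and uniform on $[n]$, and put $U_0=(J,Z^{T-1},V^{T-1},T)$. Let $Q$ be the law of the $T$th symbols together with $U_0$. Note that $U_0$ determines $U$. The chain rule gives
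\begin{equation}\label{eq:chain}
H(Z^n,V^n|J)=nH(Z,V|U),\quad H(Z^n|J)\ge nH(Z|U),\quad H(V^n|J)\ge nH(V|U).
\end{equation}

\emph{Source coding.} The variable $J$ is a function of $Z^n$, and also of $(W,V^n)$ with $W=(W_1,W_2)$. Hence
\[
\log(1/P_c)=n\ell-H(Z^n,V^n)=n\ell-nH(Z,V|U)-H(J).
\]
The action $A^n$ is a function of $W_1$, and thus of $X^n$. With \eqref{eq:chain} we get
\begin{align*}
H(J)&=H(Z^n)-H(Z^n|J)\le n[H(X)+H(S_e|X,A)-H(Z|U)]=n[I(A;X)+I_Z],\\
H(J)&=H(W_1)+H(Z^n|W_1)-H(Z^n|J)\le n[R+\zeta+I_Z],\\
H(J)&=H(W)+H(V^n|W)-H(V^n|J)\le n[R+\zeta+I_V].
\end{align*}
This gives \eqref{eq:alt1} at rate $R+\zeta$, for a law that meets the constraints with slack $\zeta$.

\emph{Channel coding.} Let the code have $2^{nR'}$ messages, $R'\ge R-\zeta$. Now $J$ is a function of $(M,Z^n)$ and also of $V^n$, and
\[
\log(1/P_c)=nR'+n\ell-nH(Z,V|U)-H(J).
\]
As above, $H(J)\le n(R'+I_Z)$ and $H(J)\le n(R'+I_V)$. Also $H(J)=H(V^n)-H(V^n|J)\le nI(U;V)$. This gives \eqref{eq:alt2} at rate $R'$, and that expression is nondecreasing in the rate.

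In both cases, apply Carath\'eodory's theorem for each value of the first two components of $U$, preserving the law of $(Z,V)$ and the entropies $H(Z|U)$, $H(V|U)$, $H(Z,V|U)$. This gives the cardinality bounds. Compactness and lower semicontinuity allow $\zeta\downarrow0$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:game}}\label{app:game}

\subsection{Subgroup Tests}

Let $\mathcal W$ be the set of elements of word length at most $r$ in the free group on $d$ generators, where $r,d\ge1$. Let $\mathcal K$ be a family of subsets of $\mathcal W$. Any $d$ permutations of a nonempty finite set define a right action of the free group. A point $o$ is \emph{accepted} if $\{v\in\mathcal W:o\cdot v=o\}\in\mathcal K$.

\begin{theorem}[\cite{AL1,AL2}]\label{th:AL}
There is an algorithm that maps a Turing machine to $(d,r,\mathcal K)$ and a rational $\kappa_0>0$ with the following property. If the machine halts, then in some finite action every point is accepted. Otherwise, in every finite action at least a fraction $\kappa_0$ of the points is not accepted.
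\end{theorem}

This is Main Theorem II of \cite{AL1} combined with Theorem 1.1 of \cite{AL2}. There a point faces a random challenge from a finite list. We require it to pass all challenges of positive probability, which preserves both conclusions. Put $\kappa=\kappa_0/(2d|\mathcal W|)$.

\subsection{Construction of the Game}

The parameters $t,L,\theta,q,\sigma,S$ are chosen below.

\emph{Labels.} A \emph{view} over a set $\Sigma$ is a map $z:\mathcal W\to\Sigma$. It is \emph{valid} if $\{v:z(v)=z(1)\}\in\mathcal K$. For a generator $g$ let $\mathcal W_g=\{v\in\mathcal W:gv\in\mathcal W\}$ and
\[
z^{g,+}=\big(g,(z(gv))_{v\in\mathcal W_g}\big),\qquad z^{g,-}=\big(g,(z(v))_{v\in\mathcal W_g}\big).
\]
Since $1,g^{-1}\in\mathcal W_g$, each of these determines $z(1)$ once its sign is known. Let $\Sigma_0=[L]\times[|\mathcal W|]^t$, and let $\Sigma_{j+1}$ be the set of all $z^{g,\pm}$ for views $z$ over $\Sigma_j$.

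Consider the rooted tree of depth $t$ in which every inner node has $2d$ children, indexed by $(g,\pm)$. A \emph{labeling} gives each node of depth $j$ a \emph{name} in $\Sigma_j$ and, if $j<t$, a view over $\Sigma_j$. It is \emph{legal for the identifier} $a\in[L]$ if the root's name has first component $a$, and at every inner node the view $z$ is valid, $z(1)$ is the name of the node, and the child $(g,\pm)$ has the name $z^{g,\pm}$.

The $w=(2d)^t$ leaves are the \emph{ports}. The sequence of signs leading to a port is its \emph{position}, one of $k=2^t$ values. Its name is its \emph{label}. We identify the label set $\Sigma_t$ with $\Lambda=\{0,\dots,|\Lambda|-1\}$.

\emph{Checks.} Let $\theta\in[1/4,1)$ be rational and $\beta=\log(1/\theta)$. Let $S$ be a perfect square, and let $S_\lambda=S^{\sigma^\lambda}$ for $\lambda\in\Lambda$ and an integer $\sigma\ge2$. We take sets $G_\lambda\subset[S_\lambda]^k\times[S]^k$ of density at least $\theta^2$ such that
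\begin{equation}\label{eq:ext}
\sum_{(u,y)\in G_\lambda}P(u)P'(y)\le\sqrt\theta
\end{equation}
for all sub-probability vectors $P,P'$ with entries at most $S^{-1/2}$.

Such vectors are dominated by mixtures of uniform laws on $\sqrt S$ points, so it suffices to check \eqref{eq:ext} for these laws. A $\theta$-random set violates it with probability at most $(S_\lambda S)^{k\sqrt S}e^{-2(\sqrt\theta-\theta)^2S}$, by Hoeffding's inequality \cite{Ho}. Its density is at least $\theta^2$ with probability tending to one. So the sets exist for all $S$ above a computable bound, and they can be found by exhaustive search.

\emph{The game.}
\begin{itemize}
\item Alice receives an identifier $a\in[L]$. For every port $i$, every $b\in[q]^k$ and every $\lambda\in\Lambda$ she also receives $u^\circ(i,b,\lambda)\in[S_\lambda]$. She answers a labeling and vectors $u(i,b,\lambda)\in[S_\lambda]^k$.
\item For every port $i$, Bob receives $b_i^\circ\in[q]$ and $y_i^\circ\in[S]$. He answers an \emph{index} $b_i\in[q]^k$ and a vector $y_i\in[S]^k$.
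\item In each of these vectors, the component given by the position of $i$ is the corresponding question, marked by $\circ$. The prover chooses only the other $k-1$ components.
\item They win if the labeling is legal for $a$ and $(u(i,b_i,\lambda_i),y_i)\in G_{\lambda_i}$ at every port $i$, where $\lambda_i$ is the label of $i$.
\end{itemize}
All questions are independent and uniform. In $n$ rounds there are $m=wn$ ports, which we number by $[m]$.

\subsection{The Halting Case}

Take an action on a finite set $\mathcal O$ in which every point is accepted. Color $\mathcal O$ with $|\mathcal W|$ colors so that $o$ and $o\cdot v$ have different colors whenever $v\in\mathcal W$ and $o\cdot v\ne o$. This is possible because the corresponding graph has degree less than $|\mathcal W|$.

Index the rounds by $o\in\mathcal O^t$. We define names $c(o;g_1,\dots,g_j)\in\Sigma_j$ by induction. The name $c(o)$ consists of the identifier of round $o$ and the colors of $o_1,\dots,o_t$. The view of $(o;g_1,\dots,g_j)$ maps $v$ to the name obtained by replacing $o_{j+1}$ with $o_{j+1}\cdot v$. If this view is $z$, put $c(o;g_1,\dots,g_j,g)=z^{g,+}$. Each $c(o;g_1,\dots,g_j)$ determines $c(o)$. So $z(v)=z(1)$ exactly when $o_{j+1}\cdot v=o_{j+1}$, and all views are valid.

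Consider the node of round $o$ reached through $(g_1,\pm),\dots,(g_j,\pm)$. Alice gives it the name and view of $(o';g_1,\dots,g_j)$, where $o'$ is obtained from $o$ by replacing $o_s$ with $o_s\cdot g_s^{-1}$ at each step $s$ with a minus sign. These labelings are legal. The ports fall into $d^tn$ classes $(o';g_1,\dots,g_t)$ that do not depend on the questions. Each class has a single label and exactly one port of each position.

Within a class, each prover fills every vector with the $k$ corresponding questions of that class. The checks of a class then coincide. Given the identifiers and indices, different classes pass independently, each with probability at least $\theta^2$. Hence
\begin{equation}\label{eq:yes}
E(\G)\le2d^t\beta .
\end{equation}

\subsection{The Non-halting Case}

Given a graph $N$ on the ports and their labels, let $\alpha$ be the largest size of a set of ports in which no edge of $N$ joins two equal labels. The following statement is proved in Appendix~\ref{app:main}.

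\begin{proposition}\label{prop:main}
From $k$ and a rational $\epsilon\in(0,1/24]$ one can compute $K$ and $q$, and then from $\theta$ and $\Lambda$ one can compute $\sigma$ and $S$, such that the following holds for all large $n$. Suppose a strategy for $\G^n$ wins with probability $\omega\ge2^{-m}$. Then there is a graph $N$ on $[m]$ of degree at most $K$, determined by Bob's questions, and a subevent $\mathcal E$ of winning with probability at least $\omega/2$, such that
\[
\log\frac2\omega\ \ge\ \frac\beta2\,\E[\alpha\mid\mathcal E]-\big(17\epsilon+h_2(12\epsilon)\big)m .
\]
\end{proposition}

It is important that $K$ does not depend on $\Lambda$, and hence not on $L$.

Call two rounds adjacent if an edge of $N$ joins their ports. The distance between two tree nodes is the distance between their rounds. Let $R_j=(2r)^{t-j}$. A set of nodes of depth $j$ is \emph{separated} if any two of its nodes with the same name are at distance more than $R_j$. Since $R_t=1$, a separated set of ports has size at most $\alpha$.

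\begin{lemma}\label{lem:amp}
Suppose that the machine does not halt and all $n$ labelings are legal. If $\mathcal V$ is a nonempty separated set at depth $j<t$, then there is a separated set at depth $j+1$ of size at least $d(1+\kappa)|\mathcal V|$.
\end{lemma}

\begin{IEEEproof}
Consider the $2d|\mathcal V|$ children of $\mathcal V$. Two of them \emph{conflict} if they have the same name and are at distance at most $R_{j+1}$. Two distinct children with the same name and sign have distinct parents with equal names, so their distance exceeds $R_j\ge2R_{j+1}$. Therefore the conflicts form a matching, and each conflict joins a child $(g,+)$ to a child $(g,-)$.

For each $g$, map the parent of a matched child $(g,+)$ to the parent of its partner. Extend this partial injection to a permutation of $\mathcal V$. Let $e$ be the number of unmatched children. Call $o\in\mathcal V$ \emph{intact} if all children of all nodes $o\cdot v$, $v\in\mathcal W$, are matched. At most $|\mathcal W|e$ nodes are not intact.

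If the child $(g,+)$ of $o$ is matched, then the views satisfy $z_o(gv)=z_{o\cdot g}(v)$ for $v\in\mathcal W_g$. Follow a reduced word $v\in\mathcal W$ from an intact node $o$, using this identity forwards or backwards at each letter. We obtain $z_o(v)=z_{o\cdot v}(1)$, which is the name of $o\cdot v$. That node is at distance at most $rR_{j+1}\le R_j$ from $o$. As $\mathcal V$ is separated, $z_o(v)=z_o(1)$ exactly when $o\cdot v=o$. Since $z_o$ is valid, $o$ is accepted.

Theorem~\ref{th:AL} now gives $|\mathcal W|e\ge\kappa_0|\mathcal V|$. Deleting one child from each conflict leaves a separated set of size $d|\mathcal V|+e/2\ge d(1+\kappa)|\mathcal V|$.
\end{IEEEproof}

We choose the parameters in the following order.
\begin{enumerate}
\item Take $t$ with $2^t\ge\Gamma$ and $(1+\kappa)^t\ge24\Gamma(\Gamma+1)$.
\item Take $\theta$ with $1/(4\Gamma)\le d^t\beta\le1/(2\Gamma)$.
\item Take $\epsilon$ with $w(17\epsilon+h_2(12\epsilon))\le1$, and then $K$ and $q$.
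\item Take $L=4^{2w+1}(wK+1)^{R_0}$, which fixes $\Lambda$, and then $\sigma$ and $S$.
\end{enumerate}
If the machine halts, \eqref{eq:yes} gives $E(\G)\le1/\Gamma$.

Suppose it does not halt, and take an optimal strategy for large $n$. If $\omega<2^{-m}$, then $\frac1n\log(1/\omega)>w\ge\Gamma$. Otherwise apply Proposition~\ref{prop:main}. Call a round \emph{fresh} if its identifier differs from those of all earlier rounds within distance $R_0$. The roots of the fresh rounds are separated. The identifiers are independent of $N$, and a ball of radius $R_0$ contains at most $(wK+1)^{R_0}$ rounds. Exposing the identifiers in order, the probability that fewer than $n/2$ rounds are fresh is at most
\[
2^n\big((wK+1)^{R_0}/L\big)^{n/2}=4^{-m}.
\]
Given $\mathcal E$ this probability still tends to zero. Applying Lemma~\ref{lem:amp} $t$ times, we get $\E[\alpha|\mathcal E]\ge d^t(1+\kappa)^tn/3$. Hence
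\[
\frac1n\log\frac2\omega\ge\frac{d^t\beta}{6}(1+\kappa)^t-1\ge\Gamma .
\]
Letting $n\to\infty$ gives $E(\G)\ge\Gamma$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

Let $\mathbf A$ and $\mathbf B$ be all the questions and answers of Alice and of Bob. They are independent, with laws $\mu$ and $\nu$. An event is \emph{negligible} if its probability is $o(2^{-m})$. We repeatedly use the following consequence of Markov's inequality. If $P$ is the law of $(\xi,\xi')$ and $\tilde P(\cdot|\xi')$ is any conditional sub-probability, then
\begin{equation}\label{eq:markov}
\Pr\big(\tilde P(\xi|\xi')>c\,P(\xi|\xi')\big)\le1/c .
\end{equation}

Let $M=32(k+1)$, and choose a rational $\tau>0$ with $10^5kM\tau^{1/3}\le\epsilon/4$. Put
\[
K=\Big\lceil\frac2{\epsilon\tau}\Big\rceil,\qquad K'=\Big\lceil\frac K\epsilon\Big\rceil,\qquad
\delta=\min\Big\{\frac{\epsilon^3}4,\ \frac{\epsilon\tau}{4K'M(32k+3)}\Big\}.
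\]
Choose $q$ with $q^\delta\ge64$ and $q^{1/32}\ge2k/\epsilon^2$. Every later requirement that $\sigma$ or $S$ be large is computable and independent of $n$ and of the strategy.

The first step constructs $N$ from Bob's indices. The next two show that, apart from $N$, these indices cannot locate dependent entries in Alice's tables. The last step charges the checks one at a time.

\subsection{The Graph}

Let $b=(b_i)_{i\in[m]}$ be Bob's vector of indices. For disjoint $E,Z\subset[m]$ put
\[
\imath(E|Z)=-\log_q\nu(b_E|b_Z),\qquad \imath(E)=\imath(E|\emptyset).
\]
These are functions of $b$ and are nondecreasing in $E$. We have $\imath(E)\ge|E|$, because $b_E$ contains the uniform questions $b_E^\circ$. Call $b$ \emph{typical} if
\begin{equation}\label{eq:btyp}
\imath(Z)\le k|Z|+\delta m,\qquad \imath(E|Z)\ge\imath(E|Z')-\delta m
\end{equation}
for all $Z\subset Z'$ and all $E$ disjoint from $Z'$. By \eqref{eq:markov} and a union bound, $b$ is atypical with probability at most $2\cdot8^mq^{-\delta m}$, which is negligible.

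A set $B$ disjoint from $Z$ is \emph{dense given $Z$} if $\imath(E|Z)\ge|E|/8-\delta m$ for all $E\subset B$.

\begin{lemma}\label{lem:graph}
To each $b$ one can attach a graph $N$ of degree at most $K$ and a set $B_0\subset[m]$ such that, for typical $b$, $|B_0|\le3\epsilon m$ and the following holds. Let $A$ be an independent set of $N$ disjoint from $B_0$, let $A'\subset A$, and let $Z$ be a $\tau$-random subset of $A'$. Then there is a set $X=X(Z)\subset A\setminus Z$ with $\E|X|\le10^5\tau^{4/3}|A|$ such that $A\setminus(Z\cup X)$ is dense given $Z$.
\end{lemma}

\begin{IEEEproof}
For atypical $b$ let $N$ be empty. Let $b$ be typical. For $\Delta\subset[m]$ let $F(\Delta)$ minimize $\imath(F)-|F|/2$ over $F\supset\Delta$. Then $|F(\Delta)|/2\le\imath(\Delta)$, and by minimality
\begin{equation}\label{eq:closure}
|F(\Delta)|\le2k|\Delta|+2\delta m,\qquad \imath(E|F(\Delta))\ge|E|/2\quad\text{for }E\cap F(\Delta)=\emptyset .
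\end{equation}

Let $\Delta_0$ be a $\tau_0$-random subset of $[m]$, where $\tau_0=\tau^{1/3}$, and let $f_j=\mathbf 1\{j\in F(\Delta_0)\}$. Expand $f_j$ in the orthonormal basis of products of the standardized indicators of $\{i\in\Delta_0\}$, with coefficients $\hat f_j$ \cite{OD}. Draw an arc from $j$ to $i\ne j$ if $\hat f_j(\{i\})^2>\tau$. By Parseval's identity the out-degrees are at most $1/\tau$.

Let $B_0$ consist of the ports with in-degree above $1/(\epsilon\tau)$ and the ports with $\E f_j>1/2$. There are at most $\epsilon m$ of the first kind. By \eqref{eq:closure} there are at most $4(k\tau_0+\delta)m\le2\epsilon m$ of the second. Let $N$ consist of the arcs with both ends outside $B_0$, taken as undirected edges. Its degree is at most $K$.

Let $\Delta$ be a $(\tau/\tau_0)$-random subset of $\Delta_0$, and realize $Z$ as $\Delta\cap A'$. For $j\in A$ put
\[
\psi_j=\E\big[f_j\mid\Delta\cap(A'\setminus\{j\})\big].
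\]
The squared correlation of the events $\{i\in\Delta\}$ and $\{i\in\Delta_0\}$ is
\[
\rho=\frac{\tau(1-\tau_0)}{\tau_0(1-\tau)}\le\tau^{2/3}.
\]
So in the corresponding basis for $\Delta$, the function $\psi_j$ has coefficients $\rho^{|I|/2}\hat f_j(I)$ for $I\subset A'\setminus\{j\}$. Its mean is at most $1/2$, and its part of degree at least two has second moment at most $\rho^2$. The coefficients $c_i$ of its linear part satisfy $\sum c_i^2\le\rho$. They also satisfy $c_i^2\le\rho\tau$, because no arc leads from $j$ into $A$. A standardized indicator of mean $\tau$ has fourth moment at most $1/\tau$. So the linear part has fourth moment at most $3\rho^2+\sum c_i^4/\tau\le4\rho^2$. If $\psi_j>2/3$, one of these two parts exceeds $1/12$. Hence
\[
\Pr(\psi_j>2/3)\le(4\cdot12^4+12^2)\rho^2\le10^5\tau^{4/3}.
\]

Let $X=\{j\in A\setminus Z:\psi_j>2/3\}$. For $j\in A\setminus(Z\cup X)$ we have
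\[
\Pr(j\in F(\Delta_0)\mid Z)\le\psi_j/(1-\tau)\le3/4 .
\]
So for every $E\subset A\setminus(Z\cup X)$ there is a value of $\Delta_0\supset Z$ such that $F=F(\Delta_0)$ satisfies $|E\setminus F|\ge|E|/4$. By \eqref{eq:btyp} and \eqref{eq:closure},
\[
\imath(E|Z)\ge\imath(E\setminus F|Z)\ge\imath(E\setminus F|F)-\delta m\ge|E|/8-\delta m .
\]
\end{IEEEproof}

\subsection{Alice's Tables}

Let $\Omega=[m]\times[q]^k$ be the set of \emph{cells}. For $E\subset\Omega$ write $u(E,\lambda)$ for the entries $u(i,b',\lambda)$ with $(i,b')\in E$, and similarly $u^\circ(E,\lambda)$. For fixed $Z,E\subset\Omega$ define the function of $\mathbf A$
\[
\eta_\lambda(Z|E)=-\log_{S_\lambda}\mu\big(u^\circ(Z,\lambda)\,\big|\,u(E,\lambda)\big).
\]
Call $\mathbf A$ \emph{typical} if, for all $\lambda$, all $E,E'$ and all disjoint $Z,Z'$,
\begin{align*}
\eta_\lambda(Z|E')&\ge\eta_\lambda(Z|E)-k|E'\setminus E|-\delta m/|\Lambda|,\\
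\eta_\lambda(Z\cup Z'|E)&\le\eta_\lambda(Z|E)+\eta_\lambda(Z'|E)+\delta m/|\Lambda| .
\end{align*}
Each inequality fails with probability at most $S^{-\delta m/|\Lambda|}$, by \eqref{eq:markov} with $\xi'=u(E,\lambda)$. For the first, $\tilde P$ draws $u(E'\setminus E,\lambda)$ uniformly and then draws $u^\circ(Z,\lambda)$ from its law given $u(E',\lambda)$. For the second, $\tilde P$ is the product of the two conditional laws. There are at most $2|\Lambda|8^{|\Omega|}$ inequalities. So for large $S$ it is negligible that $\mathbf A$ is atypical.

Fix a typical $\mathbf A$. Let $Z^\lambda$ be the set of cells of $Z$ whose port has label $\lambda$, and put $\eta(Z|E)=\sum_\lambda\eta_\lambda(Z^\lambda|E^\lambda)$. Then $\eta(Z|\emptyset)=|Z|$, $\eta$ is nondecreasing in $Z$, and
\begin{align}
\eta(Z|E')&\ge\eta(Z|E)-k|E'\setminus E|-\delta m,\label{eq:lip}\\
\eta(Z\cup Z'|E)&\le\eta(Z|E)+\eta(Z'|E)+\delta m.\label{eq:sub}
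\end{align}

For $W\subset\Omega$ let $C(W)$ maximize $(1-\epsilon)|C|-\eta(C|W)$ over $C\subset\Omega$. The maximum is nonnegative, while \eqref{eq:lip} gives $\eta(C|W)\ge|C|-k|W|-\delta m$. Hence $|C(W)|\le(k|W|+\delta m)/\epsilon$. Comparing $C(W)$ with $C(W)\cup Z$ and using \eqref{eq:sub}, we get, for every $Z$,
\begin{equation}\label{eq:outside}
\eta(Z|W)\ge(1-\epsilon)|Z\setminus C(W)|-\delta m .
\end{equation}

Let $p=q^{-1/16}$ and $\Omega_0=\Omega$. Given $\Omega_\ell$, let $W$ be a $p$-random subset of it, and put
\[
\Omega_{\ell+1}=\{c\in\Omega_\ell:\Pr(c\in C(W))>\epsilon\}.
\]
The cells of $\Omega_\ell\setminus\Omega_{\ell+1}$ have \emph{level} $\ell$. We have
\[
|\Omega_{\ell+1}|\le(kp|\Omega_\ell|+\delta m)/\epsilon^2\le q^{-1/32}|\Omega_\ell|+\delta m/\epsilon^2 .
\]
Since $|\Omega|=q^km$ and $M=32(k+1)$, it follows that $|\Omega_M|\le m/q+2\delta m/\epsilon^2\le\epsilon m$.

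\subsection{The Cells Selected by Bob}

For a set $E$ of ports let $E(b)=\{(i,b_i):i\in E\}$.

\begin{lemma}\label{lem:hide}
Fix a typical $\mathbf A$. Outside a set of $b$ of probability at most $3M6^mq^{-\delta m}$, the following holds for all $\ell<M$ and all disjoint $Z,B\subset[m]$ with $B$ dense given $Z$. If $Z_\ell$ is the set of cells of $Z(b)$ of level $\ell$, then
\begin{equation}\label{eq:hide}
\eta\big(Z_\ell\,\big|\,B(b)\cap\Omega_\ell\big)\ge(1-3\epsilon)|Z_\ell|-(32k+2)\delta m .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $\ell,Z,B$ and the value of $b_Z$, which fixes $Z_\ell$. Let $\mathcal F$ be the set of vectors $b$ with this value for which $B$ is dense given $Z$ and \eqref{eq:hide} fails. It suffices to show that $\nu(\mathcal F|b_Z)\le3\cdot2^mq^{-\delta m}$. Put $T(b)=B(b)\cap\Omega_\ell$. By density, every set $Y$ of cells satisfies
\begin{equation}\label{eq:spread}
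\nu\big(b\in\mathcal F,\ Y\subset T(b)\mid b_Z\big)\le q^{-|Y|/8+\delta m}.
\end{equation}

Let $W$ be a $p$-random subset of $\Omega_\ell$. Say that $W$ \emph{fails} if $|T(b)\setminus W|>32\delta m$ for all $b\in\mathcal F$. For a failing $W$ and $b\in\mathcal F$, let $Y$ be a smallest set of the form $T(b')\setminus W$ with $b'\in\mathcal F$ and $T(b')\subset W\cup T(b)$. Then $Y\subset T(b)$ and $|Y|>32\delta m$.

For every set $V$ that contains some $T(b')$ with $b'\in\mathcal F$, fix one such subset $T_V$. For $V=W\cup Y$ we have $T_V\subset W\cup T(b)$ and $T_V\setminus W\subset Y$. By minimality $T_V\setminus W=Y$. So, given $V$, the set $Y$ is one of at most $2^m$ subsets of $T_V$, and $W=V\setminus Y$. Also $\Pr(W=V\setminus Y)\le p^{-|Y|}\Pr(W=V)$. Summing over $V$ and $Y$ and using \eqref{eq:spread},
\[
\Pr(W\text{ fails})\,\nu(\mathcal F|b_Z)\le2^m\max_{s>32\delta m}p^{-s}q^{-s/8+\delta m}\le2^mq^{-\delta m}.
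\]

Suppose that $\nu(\mathcal F|b_Z)>3\cdot2^mq^{-\delta m}$. Then $W$ fails with probability less than $1/3$. By the definition of the levels, $|Z_\ell\cap C(W)|\le2\epsilon|Z_\ell|$ with probability at least $1/2$. So some $W$ satisfies this inequality and has $|T(b)\setminus W|\le32\delta m$ for some $b\in\mathcal F$. By \eqref{eq:lip} and \eqref{eq:outside}, this $b$ satisfies \eqref{eq:hide}, a contradiction.
\end{IEEEproof}

\subsection{Charging the Checks}

Let $\mathcal E$ be the event that the provers win, $b$ and $\mathbf A$ are typical, and the conclusion of Lemma~\ref{lem:hide} holds. Only negligible events have been removed, so $\Pr(\mathcal E)\ge\omega/2$ for large $n$. From now on all probabilities and entropies are conditioned on $\mathcal E$; the functions $\imath$ and $\eta_\lambda$ keep their definitions. The divergence of the conditioned law from $\mu\times\nu$ is at most $\log(2/\omega)\le2m$.

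Let $\Xi$ consist of $b$, the labels, and the sets $\Omega_1,\dots,\Omega_M$. It is a function of $\mathbf B$ paired with a function of $\mathbf A$. Hence
\begin{equation}\label{eq:mi}
I(\mathbf A;\mathbf B|\Xi)\le I(\mathbf A;\mathbf B)\le\log(2/\omega).
\end{equation}
Moreover $H(\Xi)+2m\le cm$, where $c=2+k\log q+\log|\Lambda|+q^k\log(M+1)$ does not depend on $\sigma$ or $S$.

\emph{Choice of ports.} Given $\Xi$, take a set of $\alpha$ ports in which no edge joins equal labels. Delete the ports in $B_0$ and those with $(i,b_i)\in\Omega_M$. Under a random coloring of the labels with $K'$ colors, the expected number of edges of this set with ends of equal color is at most $Km/K'\le\epsilon m$. Fix a coloring that achieves this bound, and delete one end of each such edge. The remaining set $\mathcal P$ has $|\mathcal P|\ge\alpha-5\epsilon m$, and each of its color classes is independent in $N$.

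The level of a port $i$ is that of the cell $(i,b_i)$. Write $U_i=u(i,b_i,\lambda_i)$ and $U_i^\circ=u^\circ(i,b_i,\lambda_i)$. Give the ports independent uniform times in $[0,1]$. Order $\mathcal P$ by increasing label, then by decreasing level, and then by time. Entropies below are computed for fixed times and then averaged. For $i\in\mathcal P$ and $E\subset\mathcal P$ define the deficiency
\[
\operatorname{def}_i(E)=1-\frac{H(U_i^\circ\mid U_E,\Xi=\xi)}{\log S_{\lambda_i}},
\]
where $\xi$ is the value of $\Xi$. It lies in $[0,1]$ and is nondecreasing in $E$. We claim that
\begin{equation}\label{eq:claim}
\E\sum_{i\in\mathcal P}\operatorname{def}_i(\text{predecessors of }i)\le5\epsilon m .
\end{equation}

\emph{Proof of \eqref{eq:claim}.} Let $Z_{\lambda,\ell}$ be the set of ports of $\mathcal P$ with label $\lambda$, level $\ell$, and time above $1-\tau$. Let $E_{\lambda,\ell}$ be the set of the other ports of $\mathcal P$ with label $\lambda$ and level at least $\ell$. Fix a color class $A$ and a level $\ell$, and let $A'$ be the part of $A$ at level $\ell$. Apply Lemma~\ref{lem:graph}, then Lemma~\ref{lem:hide} with $B=A\setminus(Z\cup X)$, and then \eqref{eq:lip} to put $X$ back. Averaged over the times, this gives
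\[
\E\sum_{\lambda}\Big(|Z_{\lambda,\ell}|-\eta_\lambda\big(Z_{\lambda,\ell}(b)\,|\,E_{\lambda,\ell}(b)\big)\Big)
\le3\epsilon\tau|A'|+10^5k\tau^{4/3}|A|+(32k+3)\delta m,
\]
where $\lambda$ runs over the labels of that color. By the choice of $\tau$ and $\delta$, the right-hand sides sum to at most $3.5\epsilon\tau m$ over all colors and levels.

We now pass from $\eta_\lambda$ to entropy. Write $Z=Z_{\lambda,\ell}$ and $E=E_{\lambda,\ell}$; for fixed times these sets are determined by $\Xi$. The difference
\[
\log S_\lambda\cdot\E\,\eta_\lambda(Z(b)|E(b))-H(U_Z^\circ|U_E,\Xi)
\]
is the conditional divergence of the law of $U_Z^\circ$ given $(U_E,\Xi)$ from the corresponding conditional law under $\mu$. By the chain rule it is at most
\[
\E\,D(P_{\mathbf A|\Xi}\|\mu)=I(\mathbf A;\Xi)+D(P_{\mathbf A}\|\mu)\le cm .
\]
Let $E'_{\lambda,\ell}$ be $E_{\lambda,\ell}$ together with all ports of $\mathcal P$ of smaller label. Conditioning on the entries of these ports lowers the entropy by at most $km(\log S_\lambda)/\sigma$. Choose $\sigma$ and $S$ so that $|\Lambda|M(k/\sigma+c/\log S)\le\epsilon\tau/2$. Subadditivity of entropy then gives
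\[
\E\sum_{\lambda,\ell}\ \sum_{i\in Z_{\lambda,\ell}}\operatorname{def}_i(E'_{\lambda,\ell})\le4\epsilon\tau m .
\]
A port $i$ with label $\lambda$ and level $\ell$ lies in $Z_{\lambda,\ell}$ with probability $\tau$. Given this, $E'_{\lambda,\ell}$ has the law of the set of predecessors that $i$ would have at time $1-\tau$. So the expected deficiencies at that time sum to at most $4\epsilon m$. Earlier times give fewer predecessors, and later times have probability $\tau\le\epsilon$. This proves \eqref{eq:claim}.

\emph{Heavy values.} Let $\mathcal D_i$ consist of $\Xi$ and the entries $U_j$ of the predecessors of $i$. Call a value of $U_i$, or of $y_i$, \emph{heavy} if its probability given $\mathcal D_i$ exceeds $S^{-1/2}$. There are fewer than $\sqrt S$ heavy values. If $U_i$ is heavy with probability $\pi$ given $\Xi=\xi$, then
\[
H(U_i^\circ|\mathcal D_i,\Xi=\xi)\le1+(1-\pi/2)\log S_{\lambda_i}.
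\]
By \eqref{eq:claim}, the expected number of $i\in\mathcal P$ with $U_i$ heavy is at most $10\epsilon m+2m/\log S$.

Under $\mu\times\nu$ the vector $y^\circ$ is uniform and independent of $\mathbf A$. Therefore
\[
\sum_{i\in[m]}\big(\log S-H(y_i^\circ|\mathbf A,b)\big)\le m\log S-H(y^\circ|\mathbf A,b)\le2m+km\log q\le cm .
\]
Since $\mathcal D_i$ is a function of $(\mathbf A,b)$, the same argument bounds the expected number of heavy $y_i$ by $2(c+1)m/\log S$. For large $S$ the two expectations add up to at most $12\epsilon m$.

\emph{The cost of a check.} Given $\mathcal D_i$, let $\pi_i$ be the probability that $U_i$ or $y_i$ is heavy. The pair $(U_i,y_i)$ always lies in $G_{\lambda_i}$. So the event that it lies in $G_{\lambda_i}$ with neither value heavy has probability $1-\pi_i$. Under the product of the two conditional marginals, this event has probability at most $\sqrt\theta$, by \eqref{eq:ext}. By data processing, the mutual information of $U_i$ and $y_i$ for this value of $\mathcal D_i$ is at least $(1-\pi_i)\beta/2-h_2(\pi_i)$.

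Given $\Xi$, each $U_i$ is a function of $\mathbf A$ and each $y_i$ is a function of $\mathbf B$. The chain rule and the concavity of $h_2$ give
\[
I(\mathbf A;\mathbf B|\Xi)\ge\E\sum_{i\in\mathcal P}\Big((1-\pi_i)\frac\beta2-h_2(\pi_i)\Big)\ge\frac\beta2\big(\E\alpha-17\epsilon m\big)-m\,h_2(12\epsilon).
\]
Together with \eqref{eq:mi} and $\beta\le2$, this proves the proposition. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:ar}}\label{app:ar}

Take the game $\G$ of Theorem~\ref{th:game} for $\Gamma'=4(\Gamma+3)$. A \emph{move} of a prover is a question together with an answer. Let $H=2^{8(\Gamma+1)}$, and let $p\ge2$ be an integer such that Bob has at most $2^p$ answers. Append an ignored uniform component to Alice's question, so that her question set $\mathcal A$ has size $Hs$ for an integer $s$ with $e^{2s/H^2}\ge H^p$. This only gives her private randomness, so it does not change $\omega(\G^n)$.

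\subsection{The Source}

Let $a$ and $b$ be the questions of Alice and Bob. Let $\phi:\mathcal A\to[H]$ be uniform among the maps whose fibers all have size $s$, and put $V=(b,\phi,\phi(a))$. Let $\Phi$ be a uniformly random map from the alphabet of $V$ to $[H]$. The variables $a,b,\phi,\Phi$ are independent. Define
\[
X=(a,\Phi),\qquad S_d=(V,\Phi(V)).
\]
The reconstruction alphabet consists of Alice's moves $\mathsf a$ and of triples $\tilde x=(\mathsf b,v,j)$, where $\mathsf b$ is a move of Bob, $v=(b',\phi',h')$ is a value of $V$, and $j\in[H]$. Both distortions equal one, except in the following cases.
\begin{itemize}
\item $d((a,\Phi),\tilde x)=0$ if $\Phi(v)=j$ and the question in $\mathsf b$ is $b'$.
\item $d_e(\tilde x,\mathsf a)=0$ if the moves $\mathsf a,\mathsf b$ win and $\phi'$ maps the question in $\mathsf a$ to $h'$.
\end{itemize}
With no message, the two terminals can play any strategy for $\G^n$ while the decoder reports $(v,j)=S_d$. So $E_{\rm ar}(R,0,0)\le E(\G)$, which settles the halting case.

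\subsection{The Converse}

Suppose that the machine does not halt. Giving the decoder the best fixed message reduces the probability of success by a factor of at most $2^{n(R+\zeta)}$. It therefore suffices to show that codes without a message have exponent at least $\Gamma$ for $\zeta\le1/8$.

Say that the decoder \emph{cheats} at $i$ if it outputs $v_i\ne V_i$ and $j_i=\Phi_i(v_i)$. Say that the encoder cheats at $i$ if its move has a question $a_i'\ne a_i$ with $\phi_i(a_i')=\phi_i(a_i)$. The entries $\Phi_i(v)$ with $v\ne V_i$ are independent and uniform given $S_d^n$. The maps $\phi_i$ are independent of $X^n$ and have collision probability at most $1/H$. So each terminal cheats at $n/8$ or more places with probability at most $2^nH^{-n/8}$.

If the code succeeds and neither event occurs, then there is a set $I$ of $n'=\lceil n/2\rceil$ places at which both moves carry the true questions and win. Fix $I$, and condition on $\Phi^n$ and on all variables outside $I$. The encoder's moves on $I$ are then a function of $a_I$. The decoder knows only $b_I$ and the fingerprints $(\phi_i,\phi_i(a_i))_{i\in I}$. We show that the fingerprints help little.

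Given a fingerprint, $a$ is uniform on its fiber, which is a uniformly random subset of size $s$. For $f:\mathcal A\to[0,\infty)$ let $Tf$ be the average of $f$ over this fiber. Norms refer to the respective probability laws. Suppose that $\|f\|_2=1$. The part $f\mathbf 1\{f>H\}$ has mean at most $1/H$, so its average over any fiber is at most $1$. The remaining part is bounded by $H$ and has mean at most $1$. By Hoeffding's inequality for sampling without replacement \cite{Ho}, the $p$th moment of its average is at most $2^p+H^pe^{-2s/H^2}\le3^p$. Thus $\|Tf\|_p\le4\|f\|_2$. As $p\ge2$, Minkowski's integral inequality gives $\|T^{\otimes n'}f\|_p\le4^{n'}\|f\|_2$.

Fix $b_I$. For each of the at most $2^{pn'}$ answer strings $y$ of Bob, let $f_y(a_I)$ indicate that the encoder's moves carry the true questions and win against $(b_I,y)$. The decoder wins on $I$ with probability at most
\[
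\E\max_yT^{\otimes n'}f_y\le\Big(\sum_y\|T^{\otimes n'}f_y\|_p^p\Big)^{1/p}\le8^{n'}\big(\max_y\E f_y\big)^{1/2}.
\]
By Jensen's inequality, the average over $b_I$ is at most $8^{n'}\omega(\G^{n'})^{1/2}\le8^{n'}2^{-n'\Gamma'/2}$. Summing over $I$, the probability of success is at most
\[
2^{n+1}H^{-n/8}+2^n8^{n'}2^{-n'\Gamma'/2}.
\]
Its exponent is at least $\min\{\Gamma,\ \Gamma'/4-5/2\}=\Gamma$. \hfill$\blacksquare$

\end{document}
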